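# The Value of Simulating One Alternative, to Within a Vanishing Fraction of a Replication, for Smooth Priors

Claude

*Autonomous unpublished manuscript*

Chick and Gans use a free boundary problem to approximate the value of simulating a design before accepting or rejecting it. Their approximation assumes a normal prior and comes with no error term. This paper determines the value of the underlying discrete dynamic program up to a vanishing fraction of the cost of one replication. We consider one simulated alternative whose output is normal with known variance, with or without a known alternative. The prior is any fixed positive density that meets smoothness and moment conditions, and the discount rate and the cost per replication tend to zero in proportion. The optimal regret is then the free boundary regret for a matched normal prior plus two explicit integrals. One accounts for the shape of the prior. The other charges between one quarter and one half of a replication for discrete sampling. We give policies that attain the optimum to the same accuracy. We also show that a formula proposed by Chick and Gans for the case of a known alternative is neither exact nor a lower bound.

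*Key words:* simulation selection, optimal stopping, Bayes risk, diffusion approximation, nonlinear renewal theory

---

A manager who simulates a proposed system pays for each replication twice: in computing cost, and through the postponement of the system's rewards. Chick and Gans (2007) pose the choice of when to stop as a Bayesian dynamic program. For one alternative with normal output and a normal prior, their Theorems 1–3 replace that program with a diffusion. They express the diffusion's optimal expected discounted reward (OEDR) and stopping boundary through a single standardized free boundary problem.

This leaves two questions. How far is the diffusion's OEDR from that of the program the manager actually faces? And what can the free boundary solution say when the prior is not normal?

We answer both in the limit in which replications become short while the prior and the output distribution stay fixed. The natural unit of error is the cost of one replication, and our remainders are negligible in that unit.

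Section 1 states the problem, §2 reviews earlier work, and §3 collects preliminary estimates. Section 4 presents the expansion of the value and a family of nearly optimal policies. It also settles the question that Chick and Gans raise after their Theorem 4. Section 5 works out special cases. All proofs are in the Appendix.

## 1. Simulation Selection Problem Description

### 1.1. Rewards and Regret

We measure money in units of the standard deviation of the output. A known alternative has net present value (NPV) $m$, and the simulated alternative has unknown expected NPV $m+\theta$. Let $Y_n$ be the sum of the first $n$ outputs, each net of $m$. We view these sums as values of $Y_t=\theta t+W_t$, where $W$ is a standard Brownian motion.

Let $\delta\ge0$ be the discount rate and $c\ge0$ the cost rate, both per replication. Put $D(t)=\int_0^te^{-\delta u}du$. A policy $\pi$ consists of a stopping time $\tau\le\infty$ and a decision to accept ($d=1$) or reject ($d=0$) the simulated system. It earns

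$$e^{-\delta\tau}(m+d\theta)-cD(\tau).\tag{1}$$

A charge of $c'$ at the start of each replication corresponds to $c=c'/D(1)$.

When $\delta>0$, endless simulation earns $-c/\delta$, so we may assume $c+\delta m\ge0$. Equality gives the problem in Theorems 1–3 of Chick and Gans, and strict inequality gives the problem in their Theorem 4. The case $\delta=0$ is the testing problem of Chernoff (1961).

Let $\varepsilon$ be the duration of a replication, so that $\delta=\varepsilon\delta_1$ and $c=\varepsilon c_1$. We fix $\delta_1$, $c_1$ and $m$, with $\delta_1+c_1>0$, and let $\varepsilon\to0$. Define

$$f(\theta)=c_1+\delta_1(m+\theta^+).$$

Then $\varepsilon f(\theta)$ is the cost rate of a replication, delay included. The expected shortfall of (1) from $m+\theta^+$ is

$$\rho_\theta(\pi)=\mathrm E_\theta\big[\varepsilon f(\theta)D(\tau)+e^{-\delta\tau}|\theta|\,\mathbf 1\{\tau<\infty,\ \text{wrong choice}\}\big].\tag{2}$$

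For a prior density $p$, let $R(p)$ be the infimum of $\int\rho_\theta(\pi)p(\theta)d\theta$ over policies with integer stopping times. Let $R^c(p)$ be the infimum over all policies. The value of the dynamic program is

$$V=m+\mathrm E\theta^+-R(p).$$

For a normal prior, the OEDR computed by Chick and Gans is $B=m+\mathrm E\theta^+-R^c(p)$. Both $R$ and $R^c$ are homogeneous in $p$, so we allow unnormalized densities.

### 1.2. Prior Beliefs

**ASSUMPTION 1.** *The density $p$ is bounded, positive and continuously differentiable, and $p''(0)$ exists. The ratio $|p'(\theta)|/[(1+|\theta|)p(\theta)]$ is bounded, and $\int\theta^8p(\theta)d\theta<\infty$.*

This covers normal densities, finite normal mixtures, logistic densities, and Student densities with more than eight degrees of freedom.

Choose any $t_0>0$. The *matched normal prior* is

$$\tilde p(\theta)=p(0)\exp\Big\{\frac{p'(0)}{p(0)}\theta-\frac{t_0\theta^2}{2}\Big\}.\tag{3}$$

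It is a multiple of a normal density, so $R^c(\tilde p)$ can be read from the free boundary solution.

Throughout, $\varepsilon$ is small and $C$ denotes a constant that depends only on $p$, $t_0$ and $f$. Its value may change from line to line. Assumption 1 gives

$$|p(\theta)-\tilde p(\theta)|\le C\theta^2,\qquad p(\theta)\ge e^{-C(1+\theta^2)}.$$

The mixtures $p_\alpha=(1-\alpha)\tilde p+\alpha p$, $0\le\alpha\le1$, satisfy Assumption 1 with common constants. The bounds below therefore hold uniformly in $\alpha$.

## 2. Literature Review

Three streams of research bear on our results.

The first studies the diffusion. Chernoff (1961, 1965a) analyzed the undiscounted problem with a normal prior, including its behavior for diffuse priors. Chang and Lai (1987) found the boundary asymptotics for the discounted problem. Chick and Frazier (2012) developed the undiscounted model for simulation selection, and Chick et al. (2026) survey later work. Ekström and Vaicenavicius (2015) allow general priors in continuous time, with zero–one loss.

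The second concerns Bayes tests with small sampling costs. For continuous priors without an indifference zone, Bickel and Yahav (1972) and Lai (1988) obtain first-order results. These make the relative error in the risk vanish, but they permit an absolute error of unboundedly many observations. Accuracy to a fraction of one observation is known in other settings. Lorden (1977) achieves it for finitely many parameter values, and Pollak (1978) for open-ended tests under an information criterion. Lorden's paper is the closest in spirit to ours, and the number $\Gamma$ below and its role as a threshold are his. We know of no earlier result of this accuracy for (2) when the prior has positive density at the point of indifference.

The third compares discrete with continuous stopping. Chernoff (1965b) and Lai et al. (2007) correct the stopping boundary, and Yao (2006) applies that correction heuristically to the discounted normal problem. Dupuis and Wang (2005) find the exact first-order loss in value for time-homogeneous problems. Those theorems refine the time grid of a fixed diffusion problem. In our limit each replication remains informative, and the correction depends on $\theta$.

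Our proof moves from $\tilde p$ to $p$ along a line of priors, using the envelope argument (see Milgrom and Segal 2002). The derivative along that line gives little weight to the difficult values of $\theta$ near zero. It can therefore be computed with the nonlinear renewal theory of Lai and Siegmund (1979).

## 3. Preliminaries

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put

$$L=\log(1/\varepsilon),\qquad\lambda=L-\tfrac32\log L,\qquad I=\theta^2/2.$$

At a state $(y,t)$, meaning $Y_t=y$, define

$$x=\frac yt,\qquad w=\frac{y^2}{2t},\qquad e_\theta=e^{\theta y-\theta^2t/2},\qquad\Lambda=\int p\,e_\theta\,d\theta.$$

Let $F$ be the posterior mean of $f(\theta)$. Let $\ell$ be the regret from stopping at once, which is the smaller of the posterior means of $\theta^+$ and $\theta^-$. A time subscript denotes evaluation at the state reached at that time.

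Let $r$ be the least further regret from $(y,t)$ when the additional sampling time is an integer, and $r^c$ the least when it is unrestricted. By standard optimal stopping theory (Peskir and Shiryaev 2006), it is optimal in the two problems to stop when first $r=\ell$ and $r^c=\ell$, respectively. Rounding a stopping time up and keeping its decision adds at most $\varepsilon f(\theta)$ to (2). Hence

$$r^c\le r\le\min\{\ell,\ r^c+\varepsilon F\}.\tag{4}$$

Because the state is Markov, access to the Brownian path between replications does not change $r$.

Stopping will typically occur in the set

$$\mathcal N=\{(y,t):\ L^{-1/7}\le|x|\le L^{1/7},\ |w-L|\le\sqrt L\}.$$

**LEMMA 1.** *Let Assumption 1 hold.*

*(a) For $t\ge1$, $1/C\le(y^2+t)\Lambda\ell\le C$. The posterior mean of $\theta$ is nonnegative only if $y\ge-C\sqrt t$, and nonpositive only if $y\le C\sqrt t$.*

*(b) On $\mathcal N$, the posterior density of $u=\sqrt t(\theta-x)$ is at most $Ce^{-u^2/4}$. Uniformly on $\mathcal N$,*

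$$\ell=(1+o(1))\,\varepsilon h(x)e^{\lambda-w},\qquad h(x)=\frac{|x|\,p(0)}{4\sqrt\pi\,p(x)}.$$

Near the stopping boundary the problem will reduce to a stationary one. Let $\xi$ be standard normal and let $\operatorname{frac}$ denote the fractional part. For $\theta\ne0$ define

$$\Gamma(\theta)=\exp\Big\{-2\sum_{n\ge1}\frac{\Phi(-|\theta|\sqrt n/2)}n\Big\},\qquad
q(\theta)=\frac1{\theta^2}\int_0^{|\theta|}u\Big(1-\mathrm E\operatorname{frac}\frac{4\xi^2}{u^2}\Big)du.\tag{5}$$

**LEMMA 2.** *Fix $\theta\ne0$ with $f=f(\theta)>0$, and let $Z_t=\theta W_t+It$. For $a>0$, let $\varphi(a)$ and $\varphi^c(a)$ be the infima of $\mathrm E[fN+ae^{-Z_N}]$ over integer and over arbitrary finite stopping times $N$.*

*(a) The infima are attained at the first integer time with $Z\ge\log(a\Gamma/f)$ and the first time with $Z\ge\log(aI/f)$, respectively. Moreover, $\varphi(a)<a$ if and only if $a\Gamma>f$.*

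*(b) $\varphi(a)-\varphi^c(a)\to fq(\theta)$ as $a\to\infty$.*

*(c) $\frac14<q<\frac12$, with limits $\frac14$ at zero and $\frac12$ at infinity. Also $1\le1/\Gamma(\theta)\le C(1+\theta^{-2})$.*

## 4. A Value Function Expansion for One Alternative

### 4.1. The Value of the Dynamic Program

Define

$$H_p(\theta)=\frac{2f(\theta)p(\theta)}{\theta^2}\Big[\lambda+\frac12+\log\frac{|\theta|^3\,p(0)}{8\sqrt\pi\,f(\theta)\,p(\theta)}\Big],\tag{6}$$

with $H_p=0$ where $f=0$. Although $H_p$ is not integrable at zero, $H_p-H_{\tilde p}$ is integrable on the whole line.

**THEOREM 1.** *Consider the model of §1.1. Let $p$ satisfy Assumption 1, and define $\tilde p$ by (3) with any fixed $t_0>0$. As $\varepsilon\to0$,*

$$R(p)=R^c(\tilde p)+\varepsilon\int(H_p-H_{\tilde p})\,d\theta+\varepsilon\int f\,q\,p\,d\theta+o(\varepsilon).\tag{7}$$

The free boundary solution for normal priors thus determines the value for every prior in Assumption 1, up to a vanishing fraction of a replication. The first integral is an affine function of $\lambda$, and the second does not depend on $\varepsilon$.

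### 4.2. Nearly Optimal Policies

We combine two stopping criteria. The first needs no differential equation and uses the posterior under $p$:

$$\text{stop if and only if}\quad w\ge L/2\ \text{ and }\ \Gamma(x)\,\ell\le\varepsilon F.\tag{8}$$

The second uses the posterior under $\tilde p$, indicated by tildes:

$$\text{stop if and only if}\quad\tilde\ell-\tilde r^c\le\varepsilon\tilde F.\tag{9}$$

The left side of (9) is the diffusion OEDR at the current normal posterior, less the reward from stopping. Each criterion decides by the sign of its own posterior mean of $\theta$.

Let $\pi^K$ take at least one replication, apply (8) while $n\le KL$, and apply (9) afterwards.

**THEOREM 2.** *Under the conditions of Theorem 1, there is a constant $C$ such that, for every $K\ge2$,*

$$\limsup_{\varepsilon\to0}\frac1\varepsilon\Big[\int\rho_\theta(\pi^K)\,p\,d\theta-R(p)\Big]\le\frac{C\log K}{\sqrt K}.$$

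*In particular, the loss is $o(\varepsilon)$ if $K$ grows sufficiently slowly as $\varepsilon\to0$.*

### 4.3. Behavior Near the Stopping Boundary

Three lemmas underlie the theorems, all under Assumption 1. The first links the selection problem to Lemma 2.

**LEMMA 3.** *(a) For $t\ge1$, $r\le\ell/2+C\varepsilon(y^2+t)F$.*

*(b) On $\mathcal N$, $r\le\ell/2+C\varepsilon(1+|x|)(1+x^{-2})$.*

*(c) Suppose that, along states in $\mathcal N$ as $\varepsilon\to0$, we have $x\to\theta\ne0$ with $f(\theta)>0$, and $\ell/\varepsilon\to a\in(0,\infty)$. Then $r/\varepsilon\to\varphi(a)$ and $r^c/\varepsilon\to\varphi^c(a)$. If $a\Gamma(\theta)<f(\theta)$, then eventually $r=\ell$.*

Call a state-dependent policy *regular* if it takes at least one replication and has the following properties at states $(y,n)$ with $n\ge1$.

- **(R1)** It stops if $f(x)>0$ and $w\ge\lambda+C(1+x^2)$.
- **(R2)** It continues if $n\le L^6$ and $w\le\lambda-C(1+\min\{|\log|x||,\log L\})$.
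- **(R3)** It stops only if $(y^2+n)^{-2}\le C\varepsilon\int f(p+\tilde p)e_\theta\,d\theta$. It accepts only if $y\ge-C\sqrt n$ and rejects only if $y\le C\sqrt n$.

These conditions apply state by state, so switching between regular criteria preserves them.

A family of policies has *threshold $\gamma$ at $\theta$* if the following holds for each $\eta>0$ and all small $\varepsilon$. Among states with $n\le L^6$ and $|x/\theta-1|\le L^{-1/3}$, it stops when $w\ge\lambda+\gamma+\eta$ and continues when $w\le\lambda+\gamma-\eta$.

**LEMMA 4.** *The optimal criteria for the priors $p_\alpha$, and criteria (8) and (9), are regular with a common constant. At each $\theta\neq0$ with $f(\theta)>0$, the optimal policy for $p_\alpha$ has threshold*

$$\gamma_\alpha(\theta)=\log\frac{|\theta|\,p(0)\,\Gamma(\theta)}{4\sqrt\pi\,f(\theta)\,p_\alpha(\theta)},$$

*and (8) has threshold $\gamma_1(\theta)$.*

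Let $T_a=\min\{n\ge1:w_n\ge a\}$ and $\Theta_L=\{\theta:f(\theta)>0,\ L^{-2}\le|\theta|\le L^{1/8}\}$.

**LEMMA 5.** *Let $\pi$ be regular, with stopping time $\tau$.*

*(a) If $\theta\ne0$ and $f(\theta)>0$, then $\mathrm E_\theta\tau^2\le C(1+L/\theta^2)^2$.*

*(b) On $\Theta_L$,*

$$\mathrm E_\theta|\tau-T_\lambda|+|\mathrm E_\theta T_\lambda-\lambda/I|\le C(1+\theta^2+|\log|\theta||)/\theta^2.$$

*(c) If $f(\theta)>0$ and $\pi$ has threshold $\gamma$ at $\theta\neq0$, then $\mathrm E_\theta|\tau-T_{\lambda+\gamma}|\to0$.*

*(d) Uniformly over policies that are regular with a given constant,*

$$\frac1\varepsilon\int(p-\tilde p)\rho_\theta(\pi)\,d\theta=\lambda\int(p-\tilde p)\frac fI\,d\theta+\int_{\Theta_L}(p-\tilde p)f\Big(\mathrm E_\theta\tau-\frac\lambda I\Big)d\theta+o(1).\tag{10}$$

*The last integrand is dominated by a fixed integrable function that is $O(1+|\log|\theta||)$ near zero.*

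### 4.4. The Diffusion OEDR with a Known Alternative

Write $B(m,y_0,t_0)$ for the diffusion OEDR when the unknown NPV has a normal prior with mean $y_0/t_0$ and variance $1/t_0$. Write $B_1(\mu,s)$ for the standardized OEDR, which has $\delta=1$, $c=m=0$, prior mean $\mu$ and prior variance $s$.

Theorem 4 of Chick and Gans (2007) states a lower bound $\underline B$ for $B$, and they ask whether it is exact. It equals $\max\{y_0/t_0,m\}$ when $t_0$ is at least a certain time $b^{-1}(m)\in(0,\infty)$. Before that time it equals $m$ plus a positive multiple of a value of $B_1$. The next result shows that $\underline B$ is not the OEDR.

**PROPOSITION 1.** *Let $\delta>0$ and $\kappa=c+\delta m>0$. If $t_0<b^{-1}(m)$ and $y_0/t_0\le m-1/(4\kappa t_0^2)$, then $B=m<\underline B$. If $t_0\ge b^{-1}(m)$ and $y_0/t_0=m$, then $B>\underline B$.*

## 5. Sample Simulation Selection Problems

**Example 1** takes a normal prior, as Chick and Gans do. Choosing $\tilde p=p$ in (7) gives

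$$B-V=\mathrm E\big[(c+\delta(m+\theta^+))\,q(\theta)\big]+o(\varepsilon).$$

In the limit, the diffusion overstates the value by between a quarter and a half of the expected cost of a replication. At $|\theta|=1,2,4$, the weight $q$ is about $0.28$, $0.30$ and $0.35$.

**Example 2** takes $c=m=0$, $\delta=\varepsilon$, and a finite mixture $p(\theta)=\sum_ia_ie^{-t_i\theta^2/2}$. By Frullani's integral, the coefficient of $\varepsilon\lambda$ in the first correction of (7) is $\sum_ia_i\log(t_0/t_i)$. It vanishes when $t_0$ is the geometric mean of the precisions $t_i$ with weights $a_i$. With that choice, $R(p)-R^c(\tilde p)$ is an explicit constant times $\varepsilon$, plus $o(\varepsilon)$.

**Example 3** combines Theorem 1 with Brownian scaling to obtain closed forms. Let $\gamma_E$ be Euler's constant, and let $H_{p(0)}$ denote (6) for the constant function $p(0)$.

**COROLLARY 1.** *(a) Let $\delta=0$ and $c=\varepsilon$. There is a universal constant $A$ such that, if $p$ satisfies Assumption 1 and $p'(0)=0$, then*

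$$R(p)=A\,p(0)\,c^{2/3}+c\int(H_p-H_{p(0)})\,d\theta+c\int q\,p\,d\theta+o(c).$$

*(b) As $s\to\infty$,*

$$\sqrt{2\pi s}\,B_1(0,s)=s-\tfrac12\log^2s+\tfrac32\log s\,\log\log s-\big(2-\gamma_E-\log(4\sqrt\pi)\big)\log s+o(\log s).$$

The leading term in (a) is the classical one of Chernoff and of Bickel and Yahav. Part (a) supplies every further term through order $c$. For a normal prior on $\theta$ with mean zero and variance $1/t_0$, it reads

$$R=A\sqrt{\frac{t_0}{2\pi}}\,c^{2/3}-c\,t_0\big[2\lambda-3\log t_0+6-3\gamma_E-\log(512\pi)\big]+c\,\mathrm Eq(\theta)+o(c).$$

## 6. Discussion and Conclusions

For one simulated alternative with normal output and known variance, the free boundary problem is needed only for close contests. In those contests the prior matters through its height and slope at the point of indifference. The rest of the prior, and the discreteness of sampling, enter through explicit integrals.

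The results hold for a fixed prior that satisfies Assumption 1. We prove no rate for the remainder in (7), and we give no explicit growth rate for $K$ in Theorem 2. Non-normal output, unknown variances and several simulated alternatives are not treated.

## Appendix A: Results from Renewal Theory

We use the following published results (Siegmund 1985, Chapters VIII and IX). Fix $\theta\ne0$ and let $Z_n=\theta W_n+In$. Put $z_n=|\theta|\sqrt n/2$ and $\Psi(z)=\phi(z)-z\Phi(-z)$.

The first ascending ladder epoch $T_+$ of this walk satisfies

$$\mathrm ET_+=\Gamma^{-1/2},\qquad1-\mathrm Ee^{-Z_{T_+}}=\Gamma^{1/2}.\tag{A.1}$$

As a level tends to infinity, the walk's overshoot of that level converges in distribution, with convergence of means, to a variable $O$ with

$$\mathrm Ee^{-O}=\Gamma/I,\qquad\mathrm EO=1+\theta^2/4-2\sum_{n\ge1}z_n\Psi(z_n)/n.\tag{A.2}$$

For any random walk with positive drift, the mean overshoot of a nonnegative level is at most the second moment of a step divided by its mean (Lorden 1970).

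Under $\mathrm P_\theta$ we have $w_n=Z_n+W_n^2/(2n)$. The nonlinear renewal expansion for this repeated significance test (Lai and Siegmund 1979) is

$$I\,\mathrm E_\theta T_a=a-\tfrac12+\mathrm EO+o(1)\qquad(a\to\infty).\tag{A.3}$$

## Appendix B: Mathematical Proofs

**Proof of Lemma 1.** In this proof, $\mathrm E$ denotes posterior expectation.

(a) For $|\theta|\le(y^2+t)^{-1/2}$ we have $e_\theta\ge e^{-3/2}$ and $p\ge1/C$. Thus $\Lambda\mathrm E\theta^+$ and $\Lambda\mathrm E\theta^-$ are both at least $1/[C(y^2+t)]$. On the half-line opposite in sign to $y$, $\int|\theta|e_\theta\,d\theta\le\min\{y^{-2},t^{-1}\}$. This gives the upper bound.

If $y<0$, integration over $-1\le\theta\sqrt t\le-\frac12$ gives $\Lambda\mathrm E\theta^-\ge e^{|y|/(2\sqrt t)}/(Ct)$, while $\Lambda\mathrm E\theta^+\le C/t$. A nonnegative posterior mean therefore forces $y\ge-C\sqrt t$. The other case is symmetric.

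(b) On $\mathcal N$, $(1+|x|)/\sqrt t\to0$ uniformly. By Assumption 1,

$$\Big|\log\frac{p(x+u/\sqrt t)}{p(x)}\Big|\le C\Big(\frac{(1+|x|)|u|}{\sqrt t}+\frac{u^2}t\Big).$$

Since $e_\theta=e^{w-u^2/2}$, this yields the density bound and $\Lambda\sim p(x)e^w\sqrt{2\pi/t}$.

Also $|y|\to\infty$ and $t/y^2\to0$. Hence the integral of $|\theta|p\,e_\theta$ over the half-line opposite to $y$ is asymptotic to $p(0)/y^2$. By (a), that integral is $\Lambda\ell$. Finally, use $\sqrt t/y^2=|x|(2w)^{-3/2}$, $w\sim L$ and $L^{-3/2}=\varepsilon e^\lambda$. □

**Proof of Lemma 2.** (a) The threshold is that of Lorden (1977). We derive it by a running-maximum representation, an idea from Bank and El Karoui (2004), because we also need a truncated version.

Let $\bar Z_n=\max_{0\le i\le n}Z_i$. Splitting at ladder epochs and using (A.1),

$$\mathrm E\sum_{n\ge0}e^{-\bar Z_n}=\frac{\mathrm ET_+}{1-\mathrm Ee^{-Z_{T_+}}}=\frac1\Gamma.$$

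By the strong Markov property, on $\{N<\infty\}$,

$$e^{-Z_N}=\Gamma\,\mathrm E\Big[\sum_{n\ge N}e^{-\max_{N\le i\le n}Z_i}\,\Big|\,\mathcal F_N\Big]\ge\Gamma\,\mathrm E\Big[\sum_{n\ge N}e^{-\bar Z_n}\,\Big|\,\mathcal F_N\Big].$$

Therefore, for every integer stopping time $N$ and integer $j\ge1$,

$$\mathrm E\big[f\min\{N,j\}+ae^{-Z_N}\mathbf 1\{N\le j\}\big]\ge\mathrm E\sum_{n<j}\min\{f,\ a\Gamma e^{-\bar Z_n}\}.\tag{B.1}$$

If $N\ge1$, the term with $n=0$ may be replaced by $f$.

Letting $j\to\infty$ gives a lower bound for $\varphi(a)$, and the stated passage time makes each inequality an equality. Thus

$$\varphi(a)=\mathrm E\sum_{n\ge0}\min\{f,a\Gamma e^{-\bar Z_n}\},$$

which is less than $a$ exactly when $a\Gamma>f$.

In continuous time the mean passage time to level $b$ is $b/I$, so $\mathrm E\int_0^\infty e^{-\bar Z_t}dt=1/I$. The argument, including (B.1), then applies with integrals in place of sums and $I$ in place of $\Gamma$.

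(b) By Wald's identity and (A.2), as $a\to\infty$,

$$\varphi(a)=\frac fI\Big[\log\frac{a\Gamma}f+\mathrm EO+1\Big]+o(1),\qquad\varphi^c(a)=\frac fI\Big[\log\frac{aI}f+1\Big].$$

It remains to show that

$$\log(\Gamma/I)+\mathrm EO=Iq(\theta).\tag{B.2}$$

Since $e^{-Z}$ is a martingale, rounding up gives $0\le\varphi-\varphi^c\le f$. The left side of (B.2) therefore lies in $[0,I]$ and vanishes as $\theta\to0$.

The derivative of $z\Psi(z)+\Phi(-z)$ is $-2z\Phi(-z)$. So for $\theta>0$ the left side of (B.2) has derivative

$$\frac\theta2-\frac2\theta+\theta\sum_{n\ge1}\Phi(-z_n)=\frac\theta2-\frac2\theta+\frac\theta2\,\mathrm E\Big\lfloor\frac{4\xi^2}{\theta^2}\Big\rfloor=\frac\theta2\Big(1-\mathrm E\operatorname{frac}\frac{4\xi^2}{\theta^2}\Big).$$

Integration proves (B.2).

(c) The variable $4\xi^2/u^2$ has a strictly decreasing density, so its fractional part has mean in $(0,\frac12)$. That mean tends to $\frac12$ as $u\to0$ and to $0$ as $u\to\infty$. This proves the claims about $q$.

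The function $\Gamma\le1$ increases in $|\theta|$. Jensen's inequality in (A.2) gives $\Gamma\ge Ie^{-1-\theta^2/4}$. Together these give the bounds on $1/\Gamma$. □

**Proof of Lemma 3.** (a) Take $n\ge y^2+t$ more replications, and accept if $Y_{t+n}>y$. By Lemma 1(a), the expected loss from a wrong choice is at most

$$\frac1\Lambda\int|\theta|p\,e_\theta\,\Phi(-|\theta|\sqrt n)\,d\theta\le\frac C\Lambda\int|\theta|e^{|\theta y|-n\theta^2/2}d\theta\le\frac C{n\Lambda}\le\frac{C(y^2+t)}n\,\ell.\tag{B.3}$$

The delay costs at most $\varepsilon Fn$. Choose $n$ to be a large constant multiple of $y^2+t$, rounded up.

(b) Take $x>0$, the other sign being symmetric. Here and in (c), $\vartheta$ denotes the unknown parameter. Fix $b>0$, put $Z'_u=x(Y_{t+u}-y)-x^2u/2$, and let $N$ be the first integer with $Z'_N\ge b$.

Accept at $N$ if $N\le n_1=\lceil L^3\rceil$. Otherwise decide at $n_1$ as in (a). On $\mathcal N$ we have $y^2+t=o(n_1)$, so by (B.3) the second possibility adds an error loss of $o(\ell)$.

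For $\vartheta<0$, $\mathrm P_\vartheta(N<\infty)\le\mathrm P_0(N<\infty)=\mathrm E_xe^{-Z'_N}\le e^{-b}$. Hence, with the outer expectation taken under the posterior,

$$r\le\ell\big(\mathrm E_xe^{-Z'_N}+o(1)\big)+\varepsilon\,\mathrm E\big[f(\vartheta)\,\mathrm E_\vartheta\min\{N,n_1\}\big].\tag{B.4}$$

For $\vartheta\ge3x/4$, Wald's identity and Lorden's overshoot bound give

$$\mathrm E_\vartheta N\le\mathrm E_{3x/4}N\le C(1+b)(1+x^{-2}).$$

By Lemma 1(b), the other values of $\vartheta$ contribute at most $C(1+|x|)n_1e^{-w/64}=o(1)$ to the last expectation in (B.4). The same lemma gives $F\le C(1+|x|)$. Taking $b=2$ proves (b).

(c) We first prove the upper limits. If $a\Gamma\le f$, use $r\le\ell$. Otherwise take $b=\log(a\Gamma/f)$ in (B.4). The posterior concentrates at $\theta$, and the passage-time expectations are continuous in $(x,\vartheta)$. The bounds just obtained justify passing to the limit, so $\limsup r/\varepsilon\le\varphi(a)$. Continuous monitoring, with $I$ in place of $\Gamma$, gives the same conclusion for $r^c$ and $\varphi^c$.

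For the lower limits, fix $j$ and write $Y_{t+u}-y=\vartheta u+W_u$. We have

$$w_{t+u}-w_t=Z'_u+\frac{(Y_{t+u}-y-xu)^2}{2(t+u)}.\tag{B.5}$$

The right side tends to $Z_u=\theta W_u+Iu$ in probability, uniformly on $[0,j]$. By Lemma 1(b), $\ell_{t+u}/\varepsilon\to ae^{-Z_u}$ in the same sense. Also $f(\vartheta)\to f(\theta)$ in probability, and $\delta j\to0$.

Losses are nonnegative and $\sup_{u\le j}e^{-Z_u}$ is integrable. It follows that the regret of any stopping time $N$, divided by $\varepsilon$, is at least the left side of (B.1) minus a term $o(1)$ that does not depend on $N$.

Given $\vartheta$, $N$ is a stopping time of $W$, so (B.1) applies. Letting $j\to\infty$ gives both lower limits.

If $a\Gamma<f$ and $N\ge1$ is required, the lower limit improves to $a+f-a\Gamma>a$. Immediate stopping is then eventually optimal. □

**Proof of Lemma 4.** With $\ell$ and $F$ computed under its own prior, each criterion has three properties.

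1. It stops if $w\ge L/2$ and $\ell\le\varepsilon F/2$.
2. It stops only if $\ell\le C\varepsilon(y^2+n)F$.
3. On $\mathcal N$, it stops only if $\ell\le C\varepsilon(1+|x|)(1+x^{-2})$.

For an optimal policy, property 1 holds because a replication costs $\varepsilon D(1)F$. Properties 2 and 3 follow from Lemma 3(a,b).

For (9), property 1 is immediate. Stopping implies $\tilde\ell\le\tilde r+\varepsilon\tilde F$, so Lemma 3 again gives the other two.

For (8), use Lemma 2(c), the identity $x^{-2}=n/(2w)$, and the bound $F\le C(1+|x|)$ on $\mathcal N$.

The optimal policies take at least one replication. Indeed, the regret from stopping at time zero is bounded below, whereas $R(p_\alpha)\to0$ uniformly in $\alpha$.

*Verification of (R1).* Suppose $f(x)>0$ and $w\ge\lambda$. Integrate over the interval of length $n^{-1/2}$ that adjoins $x$ on the side away from zero. This gives

$$\Lambda F\ge\min\{1,|x|\}\,n^{-1/2}e^{w-C(1+x^2)}.$$

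Since $\Lambda\ell\le C/y^2$ and $\sqrt n/y^2=|x|(2w)^{-3/2}$, we get $\ell/(\varepsilon F)\le e^{\lambda-w+C(1+x^2)}$. Property 1 now gives (R1).

*Verification of (R3).* This is property 2 combined with Lemma 1(a).

*Verification of (R2).* Consider a stopping state with $n\le L^6$ and $w\le\lambda$. Then $y^2+n\le3L^7$. Since $e_\theta\le e^w$, (R3) gives $w\ge L-15\log L$. This proves (R2) when $|\log|x||\ge\frac17\log L$.

Otherwise the state lies in $\mathcal N$. Property 3, Lemma 1(b) and $h(x)\ge|x|/C$ then give $\lambda-w\le C+3|\log|x||$. For the criterion $r=\ell$, this argument applies at every real time in $[1,L^6]$.

*Thresholds.* By (R1) and (R2), only states with bounded $w-\lambda$ need examination. Along a sequence of such states with $x\to\theta$ and $w-\lambda\to\zeta$, we have $\ell/\varepsilon\to h(\theta)e^{-\zeta}$ and $F\to f(\theta)$. The claim for (8) follows directly. The claim for the optimal policy follows from Lemmas 2(a) and 3(c). □

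**Proof of Lemma 5.** In (a)–(c) take $\theta>0$. If $\theta<0$ and $f(\theta)>0$, then $f$ is positive everywhere and the argument is symmetric.

(a) For $n$ above a fixed constant, the term $Cx^2=2Cw/n$ in (R1) is at most $w/2$. The policy then stops whenever $Y_n\ge3\sqrt{nL}$. If also $n\ge36L/\theta^2$, this gives $\mathrm P_\theta(\tau>n)\le e^{-n\theta^2/8}$, and (a) follows. The same bound holds for $T_a$ with $a\le2L$.

(b) Define

$$\mathcal G=\{|W_t|\le L^{1/10}\sqrt t\ \text{ for all }t\in[1,L^6]\}.$$

A maximal inequality on each unit interval gives $\mathrm P(\mathcal G^c)\le2L^6e^{-L^{1/5}/4}$. By Cauchy–Schwarz, a variable whose second moment is polynomial in $L$ has an expectation over $\mathcal G^c$ smaller than every power of $1/L$.

On $\mathcal G$, $|\sqrt{2w_t}-\theta\sqrt t|\le L^{1/10}$ for $t\in[1,L^6]$. For such $t$,

$$w_t\ge L-\sqrt L\quad\Longrightarrow\quad t\ge L/\theta^2\ \text{ and }\ |x_t/\theta-1|\le L^{-2/5}.\tag{B.6}$$

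Moreover, $T_a=(1+o(1))L/I$ on $\mathcal G$, uniformly for $\theta\in\Theta_L$ and $|a-L|\le\sqrt L$. In particular, $T_a\le L^6$ there.

Put $\beta=C'(1+\theta^2+|\log\theta|)$ with $C'$ large, so that $\beta=o(\sqrt L)$. On $\mathcal G$, (B.6) and (R1) force stopping by time $T_{\lambda+\beta}$. Next, (R2) gives $w_\tau\ge L-\sqrt L$. Then (B.6) and a second use of (R2) give $w_\tau\ge\lambda-\beta$. Thus

$$T_{\lambda-\beta}\le\tau\le T_{\lambda+\beta}\quad\text{on }\mathcal G.\tag{B.7}$$

It now suffices to show that $|I\,\mathrm E_\theta T_a-a|\le C(1+\theta^2)$ for $|a-L|\le\sqrt L$. Since $w_n\ge Z_n$, Lorden's overshoot bound gives $I\,\mathrm E_\theta T_a\le a+2+I$.

For the lower bound, apply Wald's identities to $T'=\min\{T_a,\lceil2L/I\rceil\}$:

$$I\,\mathrm E_\theta T'=\mathrm E_\theta\big[w_{T'}-W_{T'}^2/(2T')\big],\qquad\mathrm E_\theta W_{T'}^2=\mathrm E_\theta T'.$$

On $\mathcal G$ we have $w_{T'}\ge a$ and $T'\ge L/\theta^2$, and $\mathcal G^c$ is negligible. Hence $I\,\mathrm E_\theta T_a\ge a-C$.

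(c) By (B.6) and the threshold property, (B.7) improves to $T_{\lambda+\gamma-\eta}\le\tau\le T_{\lambda+\gamma+\eta}$. Then (A.3) gives $\limsup\mathrm E_\theta|\tau-T_{\lambda+\gamma}|\le2\eta/I$ for every $\eta>0$.

(d) We first bound the loss from wrong choices. By the restriction on decisions in (R3), the integral of $|\theta|^3e_\theta$ over the half-line on which the decision is wrong is at most $C(y^2+n)^{-2}$. Define

$$\omega(y,n)=\frac{(y^2+n)^{-2}}{\varepsilon\int f(p+\tilde p)e_\theta\,d\theta}.$$

By (R3), $\omega\le C$ at stopping states. Use $|p-\tilde p|\le C\theta^2$, and change measure to $\mathrm P_0$ and back. This gives

$$\begin{aligned}\int|p-\tilde p|\,|\theta|\,\mathrm P_\theta(\tau<\infty,\text{ wrong})\,d\theta&\le C\,\mathrm E_0\big[(Y_\tau^2+\tau)^{-2};\tau<\infty\big]\\&=C\varepsilon\int f(p+\tilde p)\,\mathrm E_\theta[\omega_\tau;\tau<\infty]\,d\theta.\end{aligned}$$

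Fix $\theta\ne0$ with $f(\theta)>0$. On $\mathcal G$, both $\tau$ and $|Y_\tau|$ are of exact order $L$, and $w_\tau\ge\lambda-\beta$. The numerator of $\omega_\tau$ is then of order $L^{-4}$. Its denominator is at least of order $\varepsilon e^\lambda L^{-1/2}=L^{-2}$. By dominated convergence, the display is $o(\varepsilon)$.

Now consider the cost term in (2). On $|\theta|<L^{-2}$, part (a) gives $|p-\tilde p|f\,(\mathrm E_\theta D(\tau)+\lambda/I)\le CL$. On $|\theta|>L^{1/8}$, the same quantity is at most $C(p+\tilde p)|\theta|^7$. Both regions contribute $o(1)$.

On $\Theta_L$,

$$0\le\mathrm E_\theta[\tau-D(\tau)]\le\delta\,\mathrm E_\theta\tau^2\le C\varepsilon L^{10}.$$

This proves (10). By (b), its last integrand is dominated by $C|p-\tilde p|f\,(1+\theta^2+|\log|\theta||)/\theta^2$. □

**Proof of Theorem 1.** *Step 1: changing the prior.* Let $\pi_\alpha$ be optimal for $p_\alpha$, with stopping time $\tau_\alpha$. Put

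$$\dot R_\alpha=\int(p-\tilde p)\rho_\theta(\pi_\alpha)\,d\theta,$$

which is finite by Lemma 5. For $\alpha<\alpha'$, the optimality of the two policies gives

$$(\alpha'-\alpha)\dot R_{\alpha'}\le R(p_{\alpha'})-R(p_\alpha)\le(\alpha'-\alpha)\dot R_\alpha.$$

So $\dot R_\alpha$ is monotone, and $R(p)-R(\tilde p)=\int_0^1\dot R_\alpha\,d\alpha$.

Fix $\alpha$ and $\theta\neq0$ with $f(\theta)>0$. Lemmas 4 and 5(c), together with (A.3) and (B.2), give

$$\mathrm E_\theta\tau_\alpha-\frac\lambda I\ \longrightarrow\ \frac{\gamma_\alpha-\frac12+\mathrm EO}I=\frac1I\Big[\log\frac{|\theta|^3p(0)}{8\sqrt\pi f p_\alpha}-\frac12\Big]+q.$$

Since $p_\alpha(0)=p(0)$, differentiation of (6) gives

$$\frac{\partial H_{p_\alpha}}{\partial\alpha}=(p-\tilde p)\frac fI\Big[\lambda-\frac12+\log\frac{|\theta|^3p(0)}{8\sqrt\pi fp_\alpha}\Big].$$

Apply (10) and dominated convergence in $(\alpha,\theta)$. We obtain

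$$R(p)-R(\tilde p)=\varepsilon\int(H_p-H_{\tilde p})\,d\theta+\varepsilon\int(p-\tilde p)fq\,d\theta+o(\varepsilon).\tag{B.8}$$

*Step 2: passing to continuous time.* It remains to prove

$$R(\tilde p)-R^c(\tilde p)=\varepsilon\int fq\,\tilde p\,d\theta+o(\varepsilon).\tag{B.9}$$

Normalize $\tilde p$, use it as the prior, and drop the tildes. Let $N^*$ and $\tau^c$ be the optimal discrete and continuous stopping times. Put $G=r-r^c$, so that $0\le G\le\varepsilon F$ by (4).

For $M>0$, let $S=\inf\{t\ge1:w_t\ge\lambda-M\}$ and $N=\lceil S\rceil$. We claim that

$$\big|R-R^c-\mathrm E[e^{-\delta N}G_N]\big|\le\varepsilon\,\mathrm E\big[f(\theta);\ \min\{N^*,\tau^c\}<N\big].\tag{B.10}$$

For one direction, sample until $\min\{N,N^*\}$ and then act optimally in continuous time. This shows $R-R^c\ge\mathrm E[e^{-\delta N}G_N;N\le N^*]$, and on the complementary event $G_N\le\varepsilon F_N$.

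For the other direction, stop at $\lceil\tau^c\rceil$ with the continuous policy's decision if $\tau^c<N$. Otherwise act optimally in discrete time from $N$. This shows

$$R-R^c\le\mathrm E[e^{-\delta N}G_N]+\varepsilon\,\mathrm E[f(\theta);\tau^c<N],$$

and (B.10) follows.

We now let $\varepsilon\to0$ and then $M\to\infty$. Fix $\theta\ne0$ with $f(\theta)>0$. On compact sets of states, $r\to0$ uniformly while $\ell$ is bounded below. Hence $\mathrm P_\theta(\tau^c\le1)\to0$.

Since $r^c=\ell$ implies $r=\ell$, the real-time form of (R2) applies to both stopping times. With (B.6), it shows that on $\mathcal G$ neither policy stops during $[1,L^6]$ unless $w\ge\lambda-\beta$. Here $\beta$ depends on $\theta$ but not on $M$.

On $\mathcal G$ we also have $w_S=\lambda-M$, $x_S\to\theta$ and $S\sim L/I$. By (B.5) and the strong Markov property, the process $w_{S+u}-w_S$, $0\le u\le1$, converges in law to $Z$. This has two consequences in the iterated limit.

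First, $\mathrm P_\theta(\min\{N^*,\tau^c\}<N)\to0$. By dominated convergence, the right side of (B.10), divided by $\varepsilon$, vanishes.

Second, $w_N-\lambda+M$ is tight, with a limiting bound that does not depend on $M$. Lemmas 1(b) and 3(c) give

$$G_N/\varepsilon-(\varphi-\varphi^c)(\ell_N/\varepsilon)\to0$$

in probability for each $M$. As $M$ grows, $\ell_N/\varepsilon\to\infty$ in probability. Lemma 2(b) therefore gives $e^{-\delta N}G_N/\varepsilon\to f(\theta)q(\theta)$ in probability.

If $\theta\neq0$ and $f(\theta)=0$, the same limit holds because $G_N/\varepsilon\le F_N\to0$ in probability.

Finally, the variables $F_N=\mathrm E[f(\theta)\mid\mathcal F_N]$ are uniformly integrable, so we may take expectations. This proves (B.9). Adding (B.8) gives (7). □

**Proof of Theorem 2.** Put $\theta_K=\sqrt{2/K}$ and $\bar n=\lfloor KL\rfloor+1$. Let $\pi'$ agree with $\pi^K$ before time $\bar n$ and act optimally for $p$ from then on. Let $\tau'$, $\tau$ and $N^*$ be the stopping times of $\pi'$, $\pi^K$ and the optimal policy for $p$.

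By Lemma 4, all three policies are regular with a constant independent of $K$. If $|\theta|>\theta_K$ and $f(\theta)>0$, all three have threshold $\gamma_1(\theta)$, because the relevant states have $n\sim L/I<KL$.

*Step 1: $\pi'$ loses $o(\varepsilon)$.* Telescope the Bellman equation up to time $\min\{\tau',\bar n\}$. The loss of $\pi'$ is the expected discounted sum of its one-step losses.

A decision to continue loses nothing before $N^*$. It never loses more than $\varepsilon F_n$, since

$$\mathrm E[r_{n+1}\mid\mathcal F_n]\le\mathrm E[\ell_{n+1}\mid\mathcal F_n]\le\ell_n.$$

A decision to stop before $\bar n$ loses nothing if $\tau'=N^*$. In any case it loses at most $\ell\le\varepsilon F/\Gamma(K^{-1/2})$, because (8) then forces $|x|\ge K^{-1/2}$.

The total loss is therefore at most a $K$-dependent constant times $\varepsilon\int fp\,\mathrm E_\theta\Delta\,d\theta$, where

$$\Delta=|\min\{\tau',\bar n\}-\min\{N^*,\bar n\}|.$$

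For $|\theta|>\theta_K$ with $f(\theta)>0$, Lemma 5(c) gives $\mathrm E_\theta\Delta\to0$. For $|\theta|<\theta_K$, (R2) shows that on $\mathcal G$ neither policy stops before $\bar n$ once $\varepsilon$ is small. Then $\mathrm E_\theta\Delta\le\bar n\,\mathrm P(\mathcal G^c)\to0$, uniformly for $|\theta|\le\theta_K/2$. For $|\theta|>\theta_K/2$, Lemma 5(a,b) supplies an integrable dominating function. The loss is thus $o(\varepsilon)$.

*Step 2: comparing $\pi^K$ with $\pi'$.* Split $\int p\,[\rho_\theta(\pi^K)-\rho_\theta(\pi')]\,d\theta$ according to $p=\tilde p+(p-\tilde p)$.

By (4), from time $\bar n$ onward criterion (9) stops no later than the optimal discrete policy for $\tilde p$. When it stops, it forgoes $\tilde\ell-\tilde r\le\varepsilon\tilde F$. The remaining regret of $\pi'$ under $\tilde p$ is at least $\tilde r$. So the $\tilde p$ part is at most

$$\varepsilon\int f\tilde p\,\mathrm P_\theta(\tau\ge\bar n)\,d\theta.$$

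By (B.7), the integral has upper limit at most $\int_{|\theta|\le\theta_K}f\tilde p\,d\theta\le CK^{-1/2}$.

For the $p-\tilde p$ part, subtract the two instances of (10). The integrand tends to zero for $|\theta|>\theta_K$ by Lemma 5(c). By Lemma 5(d), this part, divided by $\varepsilon$, has upper limit at most

$$C\int_{|\theta|\le\theta_K}(1+|\log|\theta||)\,d\theta\le CK^{-1/2}\log K.$$

This proves the bound. A diagonal argument gives the final assertion. □

**Proof of Proposition 1.** Let $\mu_u$ be the posterior mean of $\theta$ after sampling for time $u$. It is a martingale whose quadratic variation grows at rate $(t_0+u)^{-2}$, and

$$B-m=\sup_\tau\mathrm E[e^{-\delta\tau}\mu_\tau^+-\kappa D(\tau)].$$

The function $Q(\mu)=\kappa t_0^2\big(\mu+1/(4\kappa t_0^2)\big)^2$ dominates $\mu^+$. By Itô's formula, $e^{-\delta u}Q(\mu_u)-\kappa D(u)$ is a supermartingale, and it is bounded below. Thus $0\le B-m\le Q(\mu_0)$.

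So $B=m$ at $\mu_0=-1/(4\kappa t_0^2)$, and by monotonicity at all smaller $\mu_0$. On the other hand $B_1>0$ everywhere, because sampling for a fixed time and accepting a positive posterior mean has positive value. This proves the first claim.

At $\mu_0=0$, sampling for a short time $u$ gains an amount of order $\sqrt u$ at a cost of order $u$. Hence $B>m$ for every $t_0$, which proves the second claim. □

**Proof of Corollary 1.** Put $g_t(\theta)=e^{-t\theta^2/2}$. Apply Theorem 1 to $p=g_{1/4}$, once with $t_0=1$ and once with $t_0=1/4$. Subtraction gives

$$R^c(g_{1/4})-R^c(g_1)=\varepsilon\int(H_{g_{1/4}}-H_{g_1})\,d\theta+o(\varepsilon).\tag{B.11}$$

(a) Here $f\equiv1$. Rescaling $\theta$ by $c^{1/3}$ and time by $c^{-2/3}$ gives $R^c(g_t)=c^{2/3}\psi(tc^{2/3})$ for a nonincreasing function $\psi$.

Integration by parts, with $\mathrm E\log|\xi|=-(\gamma_E+\log2)/2$, gives

$$J(t)=\int(H_1-H_{g_t})\,d\theta=\sqrt{2\pi t}\,[2\lambda-3\log t+C_0],\qquad C_0=6-3\gamma_E-\log(512\pi).$$

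For small $u$, define

$$j(u)=\sqrt{2\pi u}\,\big[3\log(1/u)-3\log(\tfrac32\log(1/u))+C_0\big].$$

Then $cJ(t)=c^{2/3}j(tc^{2/3})+o(c)$ for fixed $t$. So (B.11) says that

$$(\psi+j)(u/4)-(\psi+j)(u)=o(\sqrt u)\qquad(u\to0).$$

Summing along $u,u/4,u/16,\ldots$ shows that $A=\psi(0+)$ is finite and that $\psi(u)+j(u)=A+o(\sqrt u)$. Thus $R^c(g_1)=Ac^{2/3}-cJ(1)+o(c)$. Substitute this in (7) with $\tilde p=p(0)g_1$.

(b) Take $c=m=0$ and $\delta=\varepsilon$, so that $f=\theta^+$. Scaling gives $R^c(g_t)=\delta\chi(1/(t\delta))$ for a nondecreasing function $\chi$, and $\sqrt{2\pi s}\,B_1(0,s)=s-\chi(s)$.

The substitution $u=t\theta^2/2$ gives

$$-t\int\frac{\partial H_{g_t}}{\partial t}\,d\theta=\lambda-\log t+C_1,\qquad C_1=\tfrac12-\gamma_E-\log(4\sqrt\pi).$$

With $s=1/\delta$, (B.11) becomes

$$\chi(4s)-\chi(s)=\int_{\log s}^{\log4s}\big(v-\tfrac32\log v+C_1\big)\,dv+o(1).$$

Sum this relation along $s/4,s/16,\ldots$ down to a fixed bounded interval. The accumulated error is $o(\log s)$, so

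$$\chi(s)=\tfrac12\log^2s-\tfrac32\log s\,\log\log s+(\tfrac32+C_1)\log s+o(\log s).\qquad\square$$
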